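# The Optimal Memory-Load Tradeoff of Cache-Aided Matrix Multiplication Retrieval Need Not Be Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cache-aided matrix multiplication retrieval, each of $K$ users caches a fraction $\mu$ of a library of $N$ matrices of size $s\times r$, and later requests the product of two of them. Wan, Sun, Ji, Tuninetti and Caire noticed that their schemes for this problem cannot be combined by memory sharing. This paper asks whether the optimal tradeoff is nevertheless convex, and shows that it need not be. For every $K$, every ratio $a=r/s<1/2$ and all sufficiently large $N$, the optimal load over all schemes, linear or not, is a non-convex function of the cache size.

We also obtain exact results for one user under intra-file placement, where each matrix is encoded separately by an arbitrary function. For $a\le 1/2$ and $N\ge2$, the optimal load $R$ is the strictly concave function of $\mu$ given by

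$$\mu=a(1-R)+(1-a)\sqrt{1-R}.$$

The same formula holds for $1/2<a<1$ when $\mu\ge \frac12-\frac1{4a}$. It is achieved by a nonlinear placement built from a self-orthogonal code, and the converse is a quadratic information inequality for matrix products. For $a\ge1$, we determine the corresponding tradeoff and find that it is convex.

## I. Introduction

In the coded caching problem of Maddah-Ali and Niesen (MAN) [1], users fill their caches before their demands are known, and a server then satisfies all demands with one broadcast. Any two schemes can be run side by side on two portions of each file. This operation, called *memory sharing*, makes the optimal load a convex function of the cache size. The same is true when users request scalar linear functions of the files [2].

Wan, Sun, Ji, Tuninetti and Caire [3] introduced the version in which the files are matrices and each user requests a product $W_i^{T}W_j$. They proposed row-partition and column-partition schemes. They proved order optimality under uncoded placement for $a\ge1$ and $N\ge2K$, and left open a non-trivial converse for tall matrices, that is, for $a<1$. They also observed that their achievable curves may fail to be convex, since an entry of a product can involve both portions of a split matrix.

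That observation concerns particular schemes. We ask whether it reflects the problem itself: **is the optimal tradeoff convex, and what is its exact shape for a single cache?** Cut-set bounds, and other bounds that are linear in memory and load, cannot prove non-convexity, because a maximum of linear functions is convex.

### A. Main Contributions

- For $a<1/2$, any $K$ and arbitrary placement, we prove that a small cache reduces the load by only $O(\mu^2)$ as $N\to\infty$. Hence the optimal tradeoff of [3] is not convex for large $N$.
- We propose two nonlinear placements for one user. Together they strictly improve on all the structure-aware schemes of [3], for every $a$ and every $0<\mu<1$.
- We prove a quadratic inequality that limits what separate descriptions of two independent uniform tall matrices reveal about their product.
- For one user, $N\ge2$ and intra-file placement, we characterize the optimal load exactly, except when $1/2<a<1$ and $\mu<\frac12-\frac1{4a}$.

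### B. Paper Organization

Section II collects three standard facts. Section III recalls the model. Section IV states and discusses the results. Section V describes the schemes, and Section VI concludes. The converse proofs are in the Appendices.

### C. Notation Convention

We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. Logarithms and entropies are in base $q$, the field size. The first $v-1$ columns of a matrix $B$ form $B_{<v}$, and $\mathrm{col}(B)$ is the column space of $B$. The collision probability of a random variable is $\mathrm{cp}(X)=\sum_x\Pr(X=x)^2$; it is at most $\max_x\Pr(X=x)$.

## II. Preliminary Results on Random Matrices and Inner Products

First, let $A$ be uniform on $\mathbb F_q^{s\times r}$, and let $x\in\mathbb F_q^s$ be independent of $A$ with distribution $p$. Then

$$H(A^Tx\mid A)\ge \mathbb E\big[-\log\big(p(x)+q^{-r}\big)\big].\tag{1}$$

This is a form of the leftover hash lemma [4]. Two distinct vectors have the same image with probability $q^{-r}$. The fiber through $x$ therefore has expected $p$-mass at most $p(x)+q^{-r}$, and Jensen's inequality gives (1).

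Second, let $\chi$ be a non-trivial additive character of $\mathbb F_q$. The matrix $\big(q^{-n/2}\chi(x^Ty)\big)_{x,y\in\mathbb F_q^n}$ is unitary. This gives Lindsey's lemma (see [5]): for real functions $\alpha,\beta$ on $\mathbb F_q^n$,

$$\Big|\sum_{x,y}\alpha(x)\beta(y)\chi(x^Ty)\Big|^2\le q^n\|\alpha\|_2^2\,\|\beta\|_2^2.\tag{2}$$

Third, exposing the rows or columns of a uniform $s\times r$ matrix $A$ one at a time gives

$$\mathbb E[\min(s,r)-\operatorname{rank}A]\le\sum_{0\le t<\min(s,r)}q^{\,t-\max(s,r)}\le\frac1{q-1}.\tag{3}$$

## III. System Model

We use the $(K,N,a)$ problem of [3]. The library consists of independent uniform matrices $W_1,\dots,W_N\in\mathbb F_q^{s\times r}$, with $a=r/s$.

*Placement phase.* User $k$ stores an arbitrary function $Z_k$ of the library, of length at most $Msr$ symbols. We put $\mu=M/N\in[0,1]$.

*Delivery phase.* Each user announces a pair $(i,j)\in[N]^2$. The server broadcasts a message $X$ of at most $R\mathsf B$ symbols. Here $\mathsf B=r^2$ if $a\le1$, and $\mathsf B=2sr-s^2$ if $a\ge1$.

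*Correctness.* For every library and all demands, each user recovers its product $W_i^TW_j$ from its cache, $X$ and the demands.

*Objective.* The optimal load $R^\star$ is the lower limit of the least feasible $R$ as $\min(q,s)\to\infty$, with $K,N,a,M$ fixed.

*Intra-file placement.* A placement is intra-file if $Z_k=(Z_{k,1},\dots,Z_{k,N})$, where $Z_{k,i}$ is a function of $W_i$ alone. These functions may be nonlinear and of unequal lengths, and the delivery is unrestricted. The optimal load in this class is $R^\star_{\rm intra}$. The class contains every uncoded placement and all the structure-aware schemes of [3].

## IV. Main Results and Discussions

### A. Main Results

For $a<1$ and $\mu\in[0,1]$, let $\gamma_a(\mu)$ be the unique $\gamma\in[0,1]$ with

$$a\gamma+(1-a)\sqrt\gamma=\mu.$$

This function is strictly convex on $[0,1]$. We set $\gamma_a(\mu)=1$ for $\mu>1$, so that $\gamma_a(\mu)\le\mu^2/(1-a)^2$ for all $\mu\ge0$. Let $\mu_0=\frac12-\frac1{4a}$, which is at most $0$ when $a\le1/2$.

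The following load is achieved in Section V.

**Theorem 1 (Achievable load).** *For $K=1$, we have $R^\star\le R^\star_{\rm intra}\le R_{\rm new}$, where*

$$R_{\rm new}=\begin{cases}1-\gamma_a(\mu),& a<1,\ \mu\ge\mu_0,\\[2pt] 1-4\mu^2,& 1/2<a<1,\ \mu<\mu_0,\\[4pt] \dfrac{\max\{a(1-\mu),\,2a(1-\mu)-1\}}{2a-1},& a\ge1.\end{cases}$$

The matching converse rests on the next inequality, proved in Appendix A.

**Theorem 2 (Quadratic information inequality).** *Fix $a<1$. Let $A,B$ be uniform on $\mathbb F_q^{s\times r}$, and let the pairs $(A,Z_A)$ and $(B,Z_B)$ be independent. Put*

$$\mu_A=\frac{I(A;Z_A)}{sr},\qquad \mu_B=\frac{I(B;Z_B)}{sr},\qquad \gamma=1-\frac{H(A^TB\mid Z_A,Z_B)}{r^2}.$$

*Then $\min(\mu_A,\mu_B)\ge a\gamma-3/s$, and*

$$(\mu_A-a\gamma)(\mu_B-a\gamma)\ge(1-a)^2\gamma-O(s^{-1/2}),\tag{4}$$

*with an implied constant depending only on $a$. Consequently, as $s\to\infty$,*

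$$\gamma\le\gamma_a\Big(\frac{\mu_A+\mu_B}2\Big)+o(1).\tag{5}$$

Its consequences for caching are proved in Appendix B.

**Theorem 3 (Converse and exact optimality under intra-file placement).**

1. *For $a<1$ and $N\ge2K$,*
$$R^\star_{\rm intra}\ge\sum_{k=1}^K\Big[1-\gamma_a\Big(\frac{kM}{N-2K+2k}\Big)\Big]\ge K-\frac{K^3\mu^2}{(1-a)^2}.\tag{6}$$
2. *For $K=1$ and $N\ge2$, we have $R^\star_{\rm intra}=R_{\rm new}$ whenever $a\ge1$ or $\mu\ge\mu_0$. In particular, this holds for all $\mu$ when $a\le1/2$.*

The next bound places no restriction on the scheme. It is proved in Appendix C.

**Theorem 4 (Converse under arbitrary placement).** *Let $a<1/2$ and $N\ge8K$. Put $\eta=(1-2a)/6$ and $\nu=K\mu+2/\sqrt N$. If $\nu\le\eta^2$, then*

$$R^\star\ge K-\frac{12K\nu^2}{\eta^2}-\frac{24K^2}{a\sqrt N}.\tag{7}$$

**Corollary 1 (Non-convexity).** *For every $K$ and every $a<1/2$, the load $R^\star$ is not convex in $M$ once $N$ is sufficiently large. For every $K$, every $a<1$ and every $N\ge2K$, the load $R^\star_{\rm intra}$ is not convex in $M$.*

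*Proof.* Both loads are at most $K$ at $\mu=0$ and vanish at $\mu=1$. Convexity would bound them by $K(1-\mu)$. Fix $0<\mu<\eta^2/(12K^2)$. For large $N$, Theorem 4 applies, and its bound tends to $K(1-12K^2\mu^2/\eta^2)>K(1-\mu)$. For the second claim, use (6) with $0<\mu<(1-a)^2/K^2$. ∎

The last result, proved in Appendix D, limits the benefit of coding across files for one user.

**Theorem 5 (Large libraries).** *Let $K=1$, and allow arbitrary placement.*

1. *If $a\ge1$ and $N\ge2$, then $R^\star\ge R_{\rm new}-1/(N-1)$.*
2. *If $a<1$, let $R(q,s,N)$ be the least feasible load for finite parameters and $M=\mu N$. For any field sizes $q=q(s)$,*
$$\liminf_{s\to\infty}\ \liminf_{N\to\infty}R(q,s,N)\ge1-\gamma_a(\mu).$$

Part 2 takes its limits in the opposite order to Section III, so it is not a bound on $R^\star$.

**Remark 1 (On the form of Theorem 4).** The uncoded baseline of [3] achieves $K(1-\mu^2)$ for $a\le1$, so the exponent $2$ in (7) is best possible. Some dependence on $N$ is also necessary. The structure-agnostic scheme of [3] stores parts of all the products, and for one user and $a\le 1$ it achieves $\big(1-\frac{2\mu}{a(N+1)}\big)^+$. For $a<1$, fixed $N\ge2$ and small $\mu$, this is below $R^\star_{\rm intra}$. We have not optimized the constants in (7).

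### B. High-level Strategies for Theorems 1, 2 and 4

**Example 1.** Let $s=4$, $r=2$ and let $q$ be even. Storing one column of each matrix costs four symbols per matrix and reveals one entry of each product. Three symbols per matrix give the same saving, up to two broadcast bits.

For each $i$, choose $v_i\ne0$ such that the first two coordinates of $W_iv_i$ are equal. Scale $v_i$ so that one of its entries is $1$. The user stores the other entry of $v_i$ and the last two coordinates of $W_iv_i$. In delivery, the server indicates which entries of $v_i$ and $v_j$ were scaled to $1$. With $x=W_iv_i$ and $y=W_jv_j$,

$$v_i^T(W_i^TW_j)v_j=2x_1y_1+x_3y_3+x_4y_4=x_3y_3+x_4y_4.$$

The user thus knows one linear combination of the entries of the product, and needs three more.

Theorem 2 says that the useful information behaves like the area of a rectangle. A column of $A^TB$ is nearly uniform unless the corresponding column of $B$ is almost known. The description of $B$ limits the number of such columns, and the description of $A$ limits the saving in each of them.

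For Theorem 4, we study a large set of libraries that share the same cache contents. We pass to a subset on which each matrix is fixed in a few row and column directions, is well spread in the others, and is nearly independent of most other matrices. A Fourier estimate then shows that the products take many values.

### C. Numerical Evaluations

The table is for $K=1$ and any $N\ge2$. Each entry gives the best structure-aware load of [3], followed by $R^\star_{\rm intra}$.

| $a$ | $\mu=1/4$ | $\mu=1/2$ | $\mu=3/4$ |
|---|---|---|---|
| $1/10$ | 0.938 / 0.927 | 0.750 / 0.724 | 0.438 / 0.410 |
| $1/2$ | 0.938 / 0.866 | 0.750 / 0.618 | 0.438 / 0.323 |
| $1$ | 0.938 / 0.750 | 0.750 / 0.500 | 0.438 / 0.250 |
| $2$ | 0.813 / 0.667 | 0.583 / 0.333 | 0.313 / 0.167 |

This optimal curve is strictly concave for $a\le1/2$, linear for $a=1$, and convex with one corner for $a>1$.

### D. Comparison to Existing Works on Coding for Function Computation

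Wang, Lim and Gastpar [6] characterize single-user caching for general functions when coding is over many independent instances. Memory sharing is available across those instances, whereas here there is only one.

Malak [7] studies the rates at which separate encoders allow a matrix product to be recovered in full. Cai and Zhu [8] study the information complexity of inner products and matrix multiplication, and also use the entropy of random linear projections. Ordentlich and Polyanskiy [9] study quantization for products of real matrices. Theorem 2 concerns the partial information that separate descriptions give about a product over a finite field. To our knowledge, it is new.

Several tools are borrowed. The quotient $\mathcal P^\perp/\mathcal P$ in Section V is the classical reduction of a bilinear form by an isotropic subspace. Appendix C adapts the density-restoring idea of Göös, Pitassi and Watson [10], and uses the subspace-design property of random subspaces [11]. The chain of entropies in Appendix B is as in [12], and the conditioning step in Appendix D is as in [13].

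## V. Novel Nonlinear Achievable Schemes: Proof of Theorem 1

### A. Self-orthogonal Scheme for $a<1$

Every finite field contains $\alpha,\beta$ with $\alpha^2+\beta^2=-1$. The vectors $(1,0,\alpha,\beta)$ and $(0,1,\beta,-\alpha)$ are orthogonal to themselves and to each other. By taking direct sums, for every $d\le2\lfloor s/4\rfloor$ we obtain a $d$-dimensional subspace $\mathcal P\subseteq\mathbb F_q^s$ with $\mathcal P\subseteq\mathcal P^\perp$. Fix such a subspace and an integer $m\ge0$ with $m+d\le r$.

*Placement phase.* The condition $W_iv\in\mathcal P^\perp$ consists of $d$ linear equations. It therefore has an $m$-dimensional space of solutions supported on the first $m+d$ coordinates. Choose a basis matrix $G_i\in\mathbb F_q^{r\times m}$ of this space, with an identity matrix in $m$ pivot rows. The user stores:

- the $md$ entries of $G_i$ in the non-pivot rows among the first $m+d$ rows;
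- the class of each column of $W_iG_i$ in $\mathcal P^\perp/\mathcal P$, which takes $m(s-2d)$ symbols in all.

The total is $m(s-d)$ symbols per matrix.

*Delivery phase.* For demand $(i,j)$, the server sends the pivot positions of $G_i$ and $G_j$, using at most $2r$ symbols. For $x,y\in\mathcal P^\perp$ and $p,p'\in\mathcal P$, we have $(x+p)^T(y+p')=x^Ty$. The user can therefore compute $G_i^TW_i^TW_jG_j$.

Complete $G_i$ to an invertible matrix $S_i$ with the unit vectors of its non-pivot rows, and define $S_j$ likewise. The server sends the entries of $S_i^TW_i^TW_jS_j$ outside its leading $m\times m$ block. The user then recovers the product. This works for every library, with at most $r^2-m^2+2r$ broadcast symbols.

*Choice of parameters.* Let $w=\sqrt{\gamma_a(\mu)}$, so that $\mu=w(1-a+aw)$. Take

$$d=\min\{\lfloor(1-w)r\rfloor,\,2\lfloor s/4\rfloor\},\qquad m=\min\{r-d,\,\lfloor\mu sr/(s-d)\rfloor\}.$$

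The cache constraint holds. The condition $\mu\ge\mu_0$ is equivalent to $a(1-w)\le1/2$. In that case $d/r\to1-w$ and $m/r\to w$. Otherwise $d/s\to1/2$ and $m/r\to2\mu$. This gives the first two cases of Theorem 1.

### B. Row-space Scheme for $a\ge1$

*Placement phase.* Fix $d\le s$. Write the first $d$ rows of $W_i$ as $U_iE_i$, where $U_i$ is $d\times d$ and $E_i$ is $d\times r$ with an identity matrix in $d$ pivot columns. This is always possible, since $U_i$ may be singular. Let $D_i$ consist of the remaining rows. The user stores $D_i$ and the non-pivot entries of $E_i$, for a total of $sr-d^2$ symbols. For $d=s$, these entries are the coded symbols already used in the column-partition scheme of [3].

*Delivery phase.* We have

$$W_i^TW_j=E_i^T(U_i^TU_j)E_j+D_i^TD_j.$$

It suffices to send $U_i^TU_j$ and the pivot positions, which takes at most $d^2+2r$ symbols.

*Choice of parameters.* If $a(1-\mu)\le1$, take $d=\lceil\sqrt{(1-\mu)sr}\,\rceil$. The broadcast has $(1-\mu)sr+O(r)$ symbols. Otherwise take $d=s$, and store only $\lfloor\mu sr\rfloor$ of the $s(r-s)$ non-pivot entries of each $E_i$. The server also sends the missing entries of $E_i$ and $E_j$, for a total of $2(1-\mu)sr-s^2+O(r)$ symbols. Dividing by $\mathsf B$ gives the third case. ∎

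## VI. Conclusions

The non-convexity observed in [3] is a property of the optimal tradeoff when $a<1/2$ and the library is large. For one user and intra-file placement, we found the exact tradeoff outside the range $1/2<a<1$, $\mu<\mu_0$. Inside that range, we have shown only that it lies between $1-\gamma_a(\mu)$ and $1-4\mu^2$.

It remains open whether $R^\star$ is non-convex for $1/2\le a<1$. We also do not know whether, for one user and $a<1$, the loads $R^\star$ and $R^\star_{\rm intra}$ agree as $N\to\infty$ in the order of limits of Section III.

## Appendix A. Proof of Theorem 2

Put $e=s-r$, $I_A=I(A;Z_A)$, $I_B=I(B;Z_B)$ and $g=\gamma r^2$. Let $b_v$ be column $v$ of $B$, and define

$$c_v=A^Tb_v,\qquad T_v=(Z_B,B_{<v}),\qquad \ell_v=-\log P(b_v\mid T_v).$$

Let $J_v$ be the indicator of $\ell_v\le r$, and let $n=\sum_v\mathbb EJ_v$. Thus $n$ is the expected number of almost known columns.

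### A. The Number of Almost Known Columns

Conditioning on $A$ and applying (1) gives

$$r^2-g\ge\sum_vH(c_v\mid A,T_v)\ge\sum_v\mathbb E\min(\ell_v,r)-r.$$

Hence $\sum_v\mathbb E(r-\ell_v)^+\ge g-r$. By the chain rule, $I_B=\sum_v\mathbb E(s-\ell_v)$. Pointwise,

$$s-\ell_v\ge(r-\ell_v)^++eJ_v-(\ell_v-s)^+.$$

Since $b_v$ takes at most $q^s$ values, $\Pr(\ell_v>s+x)\le q^{-x}$. Thus $\mathbb E(\ell_v-s)^+\le1/\ln q<2$. Summing over $v$ gives

$$0\le en\le I_B-g+3r.\tag{8}$$

### B. Only These Columns Give a Saving

For a fixed matrix $Y$ with $s$ rows and a fixed vector $y$, define

$$\delta(y\mid Y)=r-H(A^Ty\mid A^TY,Z_A)\in[0,r].$$

This quantity cannot decrease when columns are appended to $Y$. The chain rule and further conditioning give

$$g\le\sum_v\big[r-H(c_v\mid c_1,\dots,c_{v-1},Z_A,T_v,J_v)\big].$$

Fix $T_v$, and let $\pi=\Pr(J_v=0\mid T_v)$. Given $J_v=0$, every value of $b_v$ has probability at most $q^{-r}/\pi$. Condition also on $A$ and apply (1). This event contributes at most $\pi\log(1+1/\pi)\le1$ to the $v$-th term.

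Given $J_v=1$, condition instead on $b_v$. The independence of $(A,Z_A)$ and $(B,Z_B)$ then yields

$$g\le r+\sum_v\mathbb E\big[J_v\,\delta(b_v\mid B_{<v})\big].\tag{9}$$

### C. The Saving in One Column

For a fixed $Y$, define

$$F(Y)=I_A+H(A^TY\mid Z_A)-r\operatorname{rank}Y.$$

Appending a column $y\notin\mathrm{col}(Y)$ lowers $F$ by $\delta(y\mid Y)$. Appending a column in $\mathrm{col}(Y)$ leaves it unchanged. Also, $F(Y)=0$ when $Y$ has rank $s$. It follows that $F\ge0$. Moreover, if $y_1,\dots,y_t$ are linearly independent modulo $\mathrm{col}(Y)$, then

$$\sum_{h=1}^t\delta(y_h\mid Y_{<v})\le F(Y).\tag{10}$$

We have $H(A^TB\mid Z_A,B)\le r^2-g$, and $\mathbb E\operatorname{rank}B\ge r-1$ by (3). Therefore

$$0\le\bar F:=\mathbb EF(B)\le I_A-g+r.\tag{11}$$

Changing one column of $B$ changes $F(B)$ by at most $r$. The columns are independent, so the Efron–Stein inequality gives $\operatorname{Var}F(B)\le r^3/4$. Hence $F_v:=\mathbb E[F(B)\mid B_{<v}]$ satisfies $\mathbb E|F_v-\bar F|\le r^{3/2}/2$.

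Let $t=e-\lceil\log_2r\rceil$, which is positive for large $s$. Fix $B_{<v}$. We claim that the vectors $y$ with $\delta(y\mid B_{<v})>F_v/t$ span a space of dimension less than $r+t$. Otherwise, for every completion $B$ of $B_{<v}$, some $t$ of them would be independent modulo $\mathrm{col}(B)$. By (10), every completion would satisfy $F(B)>F_v$, which contradicts the definition of $F_v$.

The uniform vector $b_v$ lies in this span with probability at most $q^{r+t-s}\le1/r$. Since $\delta\le r$,

$$\mathbb E\big[J_v\,\delta(b_v\mid B_{<v})\big]\le1+\frac{\mathbb E[J_vF_v]}t\le1+\frac{\bar F\,\mathbb EJ_v+r^{3/2}/2}{t}.$$

Substituting in (9) gives $t(g-2r)\le n\bar F+r^{5/2}/2$. With (8) and (11), we obtain

$$(I_A-g+r)(I_B-g+3r)\ge et(g-2r)-\tfrac12er^{5/2}.$$

Dividing by $s^2r^2$ gives (4). The lower bounds on $\mu_A$ and $\mu_B$ follow from (11) and (8). Finally, the inequality of arithmetic and geometric means gives

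$$\frac{\mu_A+\mu_B}2\ge a\gamma+(1-a)\sqrt\gamma-o(1).$$

This implies (5), because $\gamma_a$ is non-decreasing and uniformly continuous. ∎

## Appendix B. Proof of Theorem 3

### A. Tall Matrices

The matrices are independent, so $\sum_iH(Z_{k,i})\le Msr$ for each user $k$. We choose demands in the order $k=K,K-1,\dots,1$. Among the $N-2K+2k$ unused indices, give user $k$ the two with the smallest values of $H(Z_{1,i},\dots,Z_{k,i})$. The average of these two values is at most $kMsr/(N-2K+2k)$.

Let $C_k$ be the product requested by user $k$. Since it is a function of $(X,Z_k)$,

$$H(X\mid Z_{[k-1]},C_{[k-1]})\ge H(C_k\mid Z_{[k]},C_{[k-1]})+H(X\mid Z_{[k]},C_{[k]}).$$

Summing over $k$ gives $Rr^2\ge\sum_kH(C_k\mid Z_{[k]},C_{[k-1]})$.

The demands are disjoint and the placement is intra-file. In the $k$-th term, we may therefore drop all conditioning except the descriptions of user $k$'s two matrices in the first $k$ caches. Applying (5) proves the first inequality of (6). The second follows from $k/(N-2K+2k)\le K/N$ and $\gamma_a(x)\le x^2/(1-a)^2$.

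For $K=1$ the bound is $1-\gamma_a(\mu)$, which matches Theorem 1 when $\mu\ge\mu_0$.

### B. Square and Fat Matrices

Let $K=1$, $a\ge1$ and $C=W_i^TW_j$ with $i\ne j$. By (3), $H(W_j\mid C,W_i)\le r$. Also by (3), $C$ has rank $s$ with probability at least $1-2/(q-1)$. In that case it has $|GL_s(\mathbb F_q)|\le q^{s^2}$ factorizations. Thus $H(W_i,W_j\mid C)\le s^2+o(s^2)$ as $\min(q,s)\to\infty$.

Since $R\mathsf B\ge H(C\mid Z_1)$, every placement satisfies

$$R\mathsf B\ge H(W_j\mid Z_1,W_i)-o(s^2),\tag{12}$$

$$R\mathsf B\ge H(W_i,W_j\mid Z_1)-s^2-o(s^2).\tag{13}$$

The library has entropy at least $(1-\mu)Nsr$ given $Z_1$. By Han's inequality, some pair has $H(W_i,W_j\mid Z_1)\ge2(1-\mu)sr$. Under intra-file placement, some $j$ has

$$H(W_j\mid Z_1,W_i)=H(W_j\mid Z_{1,j})\ge(1-\mu)sr.$$

Together with (12) and (13), these bounds give $R^\star_{\rm intra}\ge R_{\rm new}$. ∎

## Appendix C. Proof of Theorem 4

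Fix a scheme of load $R$ with $s$ large. All $o(s^2)$ terms below are uniform in $q$ and in the scheme. Put $\lambda=1/\sqrt N$ and $\theta=2\nu/\eta$. The assumptions give $\theta r\le\eta s$.

### A. A Large Set of Libraries with the Same Caches

Call a library *typical* if every subspace $\mathcal E\subseteq\mathbb F_q^s$ of dimension at most $\eta s$ satisfies

$$\sum_{j\in[N]}\dim\{v\in\mathbb F_q^r:W_jv\in\mathcal E\}\le s.\tag{14}$$

For a fixed $\mathcal E$, the $j$-th term is at least $t$ with probability at most $q^{rt-(1-\eta)st}\le q^{-st/3}$. The terms are independent. There are at most $q^{s^2/6}$ choices of $\mathcal E$, and at most $(r+1)^N$ lists of values of the terms. A library is therefore atypical with probability at most $(r+1)^Nq^{-s^2/6}$, which is at most $1/2$ for large $s$.

Hence there is a set $\mathcal C^0$ of typical libraries on which all $K$ caches are constant, with

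$$\log|\mathcal C^0|\ge(1-K\mu)Nsr-1.$$

### B. An Extremal Subset

Let $\mathcal E\subseteq\mathbb F_q^s$ and $\mathcal V\subseteq\mathbb F_q^r$ be subspaces. A set of libraries *fixes $W_i$ on* $(\mathcal E,\mathcal V)$ if $y^TW_i$ and $W_iv$ are constant on the set for all $y\in\mathcal E$ and $v\in\mathcal V$.

Consider all non-empty sets $\mathcal C\subseteq\mathcal C^0$, together with subspaces such that $\mathcal C$ fixes each $W_i$ on $(\mathcal E_i,\mathcal V_i)$. Write $n_i=\dim\mathcal E_i$ and $m_i=\dim\mathcal V_i$. Let $\mathcal C_i$ be the set of values of $W_i$ on $\mathcal C$. Choose these objects to maximize

$$\Phi=\log|\mathcal C|-\lambda\sum_i\log|\mathcal C_i|-\sum_i\big[(s-n_i)(r-m_i)+\eta sm_i+\theta rn_i\big].$$

For the rest of this appendix, the library is uniform on the maximizing set $\mathcal C$.

**Lemma 1.**

1. *At least $N/2$ indices $i$ satisfy $m_i\le\theta r$ and $n_i\le\eta s$. We call them good.*
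2. *Let $\mathcal E'\supseteq\mathcal E_i$ and $\mathcal V'\supseteq\mathcal V_i$ have dimensions $n_i+x$ and $m_i+u$. An event that fixes $W_i$ on $(\mathcal E',\mathcal V')$ has probability at most*
$$q^{-x(r-m_i-\theta r)-u(s-n_i-x-\eta s)}.$$
3. *For every $\mathcal T\subseteq[N]$, we have $\sum_iI(W_i;W_{\mathcal T})\le|\mathcal T|sr\sqrt N+o(s^2)$.*

*Proof.* 1) The choice of $\mathcal C^0$ with zero subspaces shows that the maximum satisfies

$$\Phi\ge-(K\mu+\lambda)Nsr-1\ge-\nu Nsr.$$

On the other hand, $\log|\mathcal C|\le\sum_i\log|\mathcal C_i|\le\sum_i(s-n_i)(r-m_i)$. Hence $\sum_i(\eta sm_i+\theta rn_i)\le\nu Nsr$. At least half of the terms are at most $2\nu sr=\theta\eta sr$, and their indices are good.

2) Let the event have probability $p>0$. Restrict $\mathcal C$ to it and enlarge the two subspaces. No set $\mathcal C_j$ grows, so maximality gives

$$\log p\le(s-n_i-x)(r-m_i-u)-(s-n_i)(r-m_i)+\eta su+\theta rx.$$

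This is the stated bound.

3) For every non-empty $\mathcal C'\subseteq\mathcal C$, maximality gives

$$\lambda\sum_i\log\frac{|\mathcal C_i|}{|\mathcal C'_i|}\le\log\frac{|\mathcal C|}{|\mathcal C'|}.\tag{15}$$

Partition $\mathcal C$ according to $W_{\mathcal T}$ and the integers $L_i=\lceil-\log P(W_i\mid W_{\mathcal T})\rceil$, $i\in[N]$. Each $L_i$ lies between $0$ and $Nsr$, so there are at most $q^{|\mathcal T|sr}(Nsr+1)^N$ parts. On each part, $W_i$ takes at most $q^{L_i}$ values. Averaging (15) over the parts gives

$$\lambda\sum_i\big(\log|\mathcal C_i|-\mathbb EL_i\big)\le|\mathcal T|sr+N\log(Nsr+1).$$

The claim follows from $H(W_i)\le\log|\mathcal C_i|$ and $\mathbb EL_i\le H(W_i\mid W_{\mathcal T})+1$. ∎

### C. The Product of Independent Copies

Let $t_{ij}=\dim\{v\in\mathcal V_j:W_jv\in\mathcal E_i\}$. This number is constant on $\mathcal C$. By (14), $\sum_jt_{ij}\le s$ for every good $i$.

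**Lemma 2.** *Let $i,j$ be good. Let $A,B$ be independent, with the marginal laws of $W_i$ and $W_j$. Then*

$$-\log\mathrm{cp}(A^TB)\ge(1-3\theta^2)r^2-r(t_{ij}+t_{ji})-\log(r+1).$$

*Proof.* Multiplying $A$ and $B$ on the right by fixed invertible matrices does not change $\mathrm{cp}(A^TB)$. We may thus write $A=[A_0,A']$ and $B=[B_0,B']$, where the constant blocks $A_0$ and $B_0$ correspond to $\mathcal V_i$ and $\mathcal V_j$. The blocks $A'$ and $B'$ have $r_A=r-m_i$ and $r_B=r-m_j$ columns.

The product is equivalent to the triple $(Y_A,Y_B,A'^TB')$, where $Y_A=B_0^TA'$ and $Y_B=A_0^TB'$. Parseval's identity in the last component gives

$$\mathrm{cp}(A^TB)=q^{-r_Ar_B}\sum_{\Lambda\in\mathbb F_q^{r_A\times r_B}}\ \sum_{y,y'}\Big|\mathbb E\big[1_{\{Y_A=y\}}1_{\{Y_B=y'\}}\,\chi(\operatorname{tr}(\Lambda^TA'^TB'))\big]\Big|^2.$$

Write a matrix $\Lambda$ of rank $u$ as $G_AG_B^T$, where each factor has $u$ independent columns. The trace is then the inner product of $A'G_A$ and $B'G_B$ in $\mathbb F_q^{su}$. By independence and (2), the sum over $y,y'$ is at most

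$$q^{su}\,\mathrm{cp}(Y_A,A'G_A)\,\mathrm{cp}(Y_B,B'G_B).$$

A value of $(Y_A,A'G_A)$ fixes $A$ on the pair formed by $\mathcal E_i+\mathrm{col}(B_0)$ and a subspace of dimension $m_i+u$ containing $\mathcal V_i$. The first of these has dimension $n_i+x_A$, where $x_A=m_j-t_{ij}\le\theta r\le\eta s$. Part 2 of Lemma 1 gives

$$\mathrm{cp}(Y_A,A'G_A)\le q^{-x_A(r_A-\theta r)-u(1-3\eta)s}.$$

The same holds for $B$, with $x_B=m_i-t_{ji}$.

There are at most $q^{2ru}$ matrices $\Lambda$ of rank $u$. The total coefficient of $u$ in the exponent is therefore $2r+s-2(1-3\eta)s$, which is zero by the choice of $\eta$. Summing over at most $r+1$ ranks gives

$$-\log\mathrm{cp}(A^TB)\ge r_Ar_B+x_Ar_A+x_Br_B-\theta r(x_A+x_B)-\log(r+1).$$

To conclude, use $r_Ar_B+m_jr_A+m_ir_B=r^2-m_im_j$ and $m_i,m_j,x_A,x_B\le\theta r$. ∎

### D. Choice of the Demands

Take distinct good indices $i_1,\dots,i_{2K}$, and let user $k$ request $W_{i_{2k-1}}^TW_{i_{2k}}$. Let $\mathcal D$ be the set of $K$-tuples of requested products that occur on $\mathcal C$. The caches are constant on $\mathcal C$, so the broadcast determines the tuple. Hence $|\mathcal D|\le q^{Rr^2}$.

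Let $P$ be the joint law of the $2K$ matrices, and let $Q$ be the product of their marginals. Their relative entropy is

$$\Delta=D(P\|Q)=\sum_{h=1}^{2K}I(W_{i_h};W_{i_1},\dots,W_{i_{h-1}}).$$

By Jensen's inequality, $Q$ gives mass at least $q^{-\Delta}$ to the support of $P$. Under $Q$, the tuple of products therefore lies in $\mathcal D$ with probability at least $q^{-\Delta}$. By Cauchy–Schwarz, the square of this probability is at most $|\mathcal D|$ times the collision probability of the tuple. The $K$ products are independent under $Q$, so Lemma 2 gives

$$Rr^2\ge K(1-3\theta^2)r^2-2\Delta-r\sum_{k=1}^K\big(t_{i_{2k-1}i_{2k}}+t_{i_{2k}i_{2k-1}}\big)-o(s^2).\tag{16}$$

Now draw the indices uniformly without replacement from the good ones. Given any of the other indices, each index is uniform on at least $N/2-2K\ge N/4$ values. Part 3 of Lemma 1 gives

$$\mathbb E\Delta\le\frac4N\sum_{h=1}^{2K}(h-1)sr\sqrt N+o(s^2)\le\frac{8K^2sr}{\sqrt N}+o(s^2).$$

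Likewise, each of the $2K$ terms $t_{ij}$ in (16) has mean at most $4s/N$. Averaging (16) and dividing by $r^2$, we obtain

$$R\ge K(1-3\theta^2)-\frac{16K^2}{a\sqrt N}-\frac{8K}{aN}-o(1).$$

Since $3\theta^2=12\nu^2/\eta^2$, this proves (7). ∎

## Appendix D. Proof of Theorem 5

*Part 1.* The bound obtained from (13) holds for every placement. For (12), note that

$$\sum_{j\ge2}H(W_j\mid Z_1,W_1)\ge(N-1-M)sr.$$

Some term is therefore at least $\big(1-\mu-\frac1{N-1}\big)sr$. The claim follows because $sr\le\mathsf B$.

*Part 2.* Fix $q,s,r$, and consider schemes with $N\to\infty$ that broadcast at most $L$ symbols. For large $N$, at least half of all libraries have an empirical distribution of matrices within $N^{-1/3}$ of uniform, by Chebyshev's inequality. Let the library be uniform on a largest set of such libraries with a common cache. Its entropy is at least $(1-\mu)Nsr-1$.

For independent uniform indices $i,j_1,j_2,\dots$, the chain rule gives

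$$\sum_{t\ge0}\mathbb E\,I(W_i;W_{j_{t+1}}\mid W_{j_1},\dots,W_{j_t})\le sr.$$

Hence some set $\mathcal T$ with $|\mathcal T|\le\sqrt N$ has $\mathbb E_{i,j}I(W_i;W_j\mid W_{\mathcal T})\le sr/\sqrt N$. By Markov's inequality, some value of $W_{\mathcal T}$ has probability at least $q^{-|\mathcal T|sr}/3$ and leaves an average mutual information of at most $3sr/\sqrt N$.

Condition on this value, and let $P_i$ be the law of $W_i$. As $N\to\infty$:

- the average of the $P_i$ tends to the uniform law;
- the average of $H(P_i)$ is at least $(1-\mu)sr-o(1)$, by subadditivity;
- the product of independent samples from $P_i$ and $P_j$ has average entropy at most $L+o(1)$.

The last statement follows from $H(W_i^TW_j)\le L$, Pinsker's inequality, and the uniform continuity of entropy on a fixed alphabet.

For uniform $i$, the law $P_i$ is a random point of a compact simplex. Along a subsequence it converges in distribution to a random point $Z_A$. Given $Z_A$, draw $A$ with law $Z_A$, and let $(B,Z_B)$ be an independent copy of $(A,Z_A)$. By continuity, $A$ is uniform, $I(A;Z_A)\le\mu sr$, and $H(A^TB\mid Z_A,Z_B)\le L$.

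Theorem 2 does not restrict the alphabets of $Z_A$ and $Z_B$. Thus (5) gives $L/r^2\ge1-\gamma_a(\mu)-o(1)$ as $s\to\infty$. ∎
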